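# Short Proofs for the Hardness and Learnability of Ceteris Paribus Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

CP-networks describe a user's preferences through local rules, each giving the preferred value of one variable in terms of a few others. Dimopoulos, Michael, and Athienitou showed that fitting an acyclic CP-network of bounded in-degree to pairwise comparisons is NP-hard, even when compared outcomes differ on at most two variables, and in-degree two suffices whenever a fit exists.

We give a short and complete proof of this theorem. The reduction starts from ordinary 3-SAT, produces one instance for all in-degree bounds, and recovers a satisfying assignment by inspecting a single flip per clause. We then turn to the positive result of the same work, that CP-networks are PAC-learnable from transparently entailed comparisons, and replace its main induction by two sweeps through the variables.

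## 1 Introduction

A preference relation over combinations of attributes is usually too large to be written down. CP-networks (CP-nets) [Boutilier *et al.*, 2004] represent such a relation by statements that concern one attribute at a time, all else being equal. Since users may be unable or unwilling to supply these statements, one would like to recover them from observed choices.

Dimopoulos *et al.* [2009] established that this task is hard. For every fixed $k \geq 2$, it is NP-hard to decide whether given comparisons are entailed by an acyclic CP-net of in-degree at most $k$, even under the two restrictions mentioned above. They also gave an algorithm that learns such CP-nets when the comparisons are entailed *transparently*. Michael and Papageorgiou [2013] evaluated that algorithm and gave an efficient test for transparent entailment. Other work treats CP-nets without arcs [Lang and Mengin, 2009] and learning with queries [Koriche and Zanuttini, 2010; Alanazi *et al.*, 2018].

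The only earlier proof of the hardness theorem that we know of is the original sketch. It starts from formulas in which each variable occurs at most three times, assigns each CP-net variable a set of candidate parents, and introduces comparisons for all sets of $k$ variables that avoid the candidates. The central step, which characterizes entailment by a pattern of arcs, is stated there without verification.

Our main contribution is a simpler reduction, verified in full. Three ideas are retained from the original: a truth value is the direction of an arc between opposite literals, each clause contributes one two-variable comparison, and one-variable comparisons forbid unwanted flips. What is new is that *the literals of a clause are placed inside the two outcomes being compared*. The first variable to be switched on between these outcomes then identifies a true literal of the clause. Occurrence bounds, candidate parents, and the enumeration of $k$-sets all disappear, and the argument applies to acyclic CP-nets of any in-degree.

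We also prove the positive result. Here the simplification lies in the soundness proof, where an explicit sequence of flips replaces an induction over the levels of the network. The algorithm, its completeness argument, and the use of Occam's razor are those of Dimopoulos *et al.* [2009].

## 2 CP-networks

Let $\mathcal{V}$ be a set of $n$ variables with domain $\{0,1\}$; both the reduction and the algorithm of Dimopoulos *et al.* [2009] concern binary variables. An *outcome* $o$ gives a value $o[X]$ to each $X \in \mathcal{V}$. We identify $o$ with the set of its variables of value 1, and write $o+X$ and $o-X$ for $o \cup \{X\}$ and $o \setminus \{X\}$. A *comparison* is a statement $o \succ o'$ about two distinct outcomes.

**Definition 1.** *A **CP-net** $N$ consists of a directed graph on $\mathcal{V}$ and, for each variable $X$, a table that gives the preferred value of $X$ for every assignment to its parents $\mathrm{Pa}_N(X)$. We write $f_X(o)$ for the value preferred when the parents are set as in $o$.*

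As in [Dimopoulos *et al.*, 2009], all CP-nets are acyclic, and $\mathcal{N}_k$ is the class of those in which no variable has more than $k$ parents.

A *flip* changes one variable $X$ of an outcome $o$. It is an *addition* if the new value is 1, and it is *improving* if the new value is $f_X(o)$. Since $X$ is not its own parent, exactly one of a flip and its reverse is improving.

**Definition 2.** *A total preorder on outcomes **satisfies** $N$ if every improving flip leads to a strictly better outcome. $N$ **entails** $o \succ o'$, written $N \models o \succ o'$, if $o$ is strictly better than $o'$ in every such preorder. $N$ entails a set of comparisons if it entails each of them.*

The next fact is standard [Boutilier *et al.*, 2004]; we include a proof for completeness.

**Lemma 1** (Flipping Sequences)**.** *(a) $N \models o \succ o'$ iff a sequence of improving flips leads from $o'$ to $o$. (b) If $o$ and $o'$ differ on one variable, then $N \models o \succ o'$ iff the flip from $o'$ to $o$ is improving.*

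*Proof.* List the variables in topological order, parents first, and record for each $X$ a bit that is 1 iff $o[X] = f_X(o)$. An improving flip of $X$ raises the bit of $X$ and preserves all earlier bits, so it increases the record lexicographically. Reachability by improving flips is therefore a partial order. Every preorder satisfying $N$ respects this order, and each of its linear extensions satisfies $N$. A partial order is the intersection of its linear extensions, which gives (a). If the flip in (b) is not improving, then its reverse is, and so $o$ is not reachable from $o'$. □

## 3 Fitting a CP-net to the Data

We begin with the task of reproducing the observed comparisons.

**Definition 3** (Consistent-Learnability)**.** *A class $\mathcal{N}$ is **consistent-learnable by** a class $\mathcal{H}$ if some algorithm, given $\mathcal{V}$ and a set $\mathcal{P}$ of comparisons entailed by an unknown $N \in \mathcal{N}$, finds a member of $\mathcal{H}$ that entails $\mathcal{P}$, in time polynomial in $n$, $|\mathcal{P}|$, and the size of $N$.*

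The last sentence of the following statement is Theorem 1 of Dimopoulos *et al.* [2009].

**Theorem 1** (Hardness of Fitting)**.** *From a 3-CNF formula $\varphi$ one can compute in polynomial time a set $\mathcal{P}[\varphi]$ of comparisons, each between outcomes that differ on at most two variables, such that:*

*(i) if $\varphi$ is satisfiable, then some CP-net in $\mathcal{N}_2$ entails $\mathcal{P}[\varphi]$;*

*(ii) if some CP-net, of any in-degree, entails $\mathcal{P}[\varphi]$, then $\varphi$ is satisfiable.*

*Hence, for every $k \geq 2$, it is NP-hard to decide whether a set $\mathcal{P}$ is entailed by a member of $\mathcal{N}_k$, even when compared outcomes differ on at most two variables, and $\mathcal{P}$ is entailed either by a member of $\mathcal{N}_2$ or by no CP-net at all.*

*Proof.* Say that a set *clashes* if it contains a literal $\ell$ together with its negation $\bar\ell$. View each clause as a set of at most three literals, and discard the clauses that clash, since they are always true. Let $\mathcal{V}$ consist of the two literals of each variable of $\varphi$, a variable $y_c$ for each clause $c$, and one more variable $s$. For each clause $c$, put in $\mathcal{P}[\varphi]$ the comparisons

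$$c + y_c \;\succ\; c + s, \tag{1}$$

$$S \;\succ\; S + z \qquad \text{for all } S \subseteq c+s \text{ and } z \in \mathcal{V} \setminus S \text{ such that } S+z \text{ does not clash.} \tag{2}$$

There are at most $1 + 16|\mathcal{V}|$ comparisons per clause.

*(i)* Fix a satisfying assignment, and a true literal $\ell_c$ in each clause $c$. Define a CP-net in three layers:

- $s$ and the true literals have no parents, and prefer 0;
- each false literal $\bar\ell$ has parents $s$ and $\ell$, and prefers 1 iff both are 1;
- each $y_c$ has parents $\ell_c$ and $\bar\ell_c$, and prefers 1 iff both are 1.

This CP-net is in $\mathcal{N}_2$. Every improving addition results in an outcome that clashes, so the comparisons (2) are entailed. Comparison (1) is entailed through the improving flips

$$c+s \;\to\; c+s+\bar\ell_c \;\to\; c+s+\bar\ell_c+y_c \;\to\; c+\bar\ell_c+y_c \;\to\; c+y_c .$$

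*(ii)* Let $N$ entail $\mathcal{P}[\varphi]$. Make a literal $\ell$ true whenever it is a parent of $\bar\ell$ in $N$. By acyclicity, no two opposite literals are both made true. Set the remaining variables of $\varphi$ arbitrarily.

Consider a clause $c$. By (1), a sequence of improving flips leads from $c+s$ to $c+y_c$. It must contain an addition. Let $S \to S+z$ be the first one, so that $S \subseteq c+s$. By (2), $S+z$ clashes, and hence $z = \bar\ell$ for some $\ell \in S \cap c$. But $S - \ell + \bar\ell$ does not clash, so by (2) again, adding $\bar\ell$ to $S-\ell$ is not improving. Thus

$$f_{\bar\ell}(S) = 1 \qquad\text{and}\qquad f_{\bar\ell}(S-\ell) = 0 .$$

It follows that $\ell$ is a parent of $\bar\ell$, and so $c$ contains a true literal. □

**Example 1.** *Let $\varphi$ have the two clauses $c = \{v\}$ and $d = \{\bar v\}$. To get from $\{v,s\}$ to $\{v,y_c\}$ something must be added. From subsets of $\{v,s\}$, the comparisons (2) allow only the addition of $\bar v$, and only in the presence of $v$. So $v$ is a parent of $\bar v$. Clause $d$ forces the opposite arc, and no acyclic CP-net entails $\mathcal{P}[\varphi]$.*

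The satisfying assignment is read from the graph alone. We therefore obtain hardness of learning without having to test what a hypothesis entails.

**Corollary 1.** *Unless* P = NP*, the class $\mathcal{N}_2$ is not consistent-learnable by any $\mathcal{N}_k$, nor by the class of all acyclic CP-nets.*

*Proof.* The CP-net in (i) has at most $4|\mathcal{V}|$ table entries. Run the learner on $\mathcal{P}[\varphi]$ for the polynomial time that it is allowed on such a target. Accept iff it returns a CP-net whose assignment, defined as in (ii), satisfies $\varphi$. This decides 3-SAT. □

We turn now to the learning algorithm of Dimopoulos *et al.* [2009]. Say that the table of $X$ *agrees* with a comparison $o \succ o'$ if

$$o[X] = o'[X] \quad\text{or}\quad f_X(o) = o[X] \quad\text{or}\quad f_X(o') = o[X]. \tag{3}$$

It agrees with $\mathcal{P}$ if it agrees with every member of $\mathcal{P}$. In these terms the algorithm reads as follows; our proofs hold however its choices are made.

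**Algorithm 1** $learn(\mathcal{V}, \mathcal{P})$

```
h := the CP-net with no variables
for j := 0 to n-1 do
    while some X outside h has a table that agrees with P
          and has at most j parents, all of them in h do
        add X to h, with these parents and this table
    if h contains every variable then return h
return failure
```

For a given $X$ and a given parent set, regard the table entries as Boolean unknowns. Each comparison with $o[X] \neq o'[X]$ makes (3) a clause with at most two literals. Finding an agreeing table is thus an instance of 2-SAT, which is solvable in linear time [Aspvall *et al.*, 1979].

## 4 Soundness and Completeness of the Algorithm

We first show that the local condition (3) is enough for entailment.

**Theorem 2** (Soundness)**.** *If every table of a CP-net agrees with $o \succ o'$, then the CP-net entails $o \succ o'$. In particular, any CP-net returned by $learn(\mathcal{V}, \mathcal{P})$ entails $\mathcal{P}$.*

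*Proof.* Fix a topological order. Starting from $o'$, we flip once each variable on which $o$ and $o'$ differ, in two sweeps.

First go backwards through the order, and flip the differing variables $X$ with $f_X(o') = o[X]$. When $X$ is flipped, its parents still have their values in $o'$, so the flip is improving.

Then go forwards, and flip the remaining differing variables. By (3), each of them has $f_X(o) = o[X]$. When $X$ is flipped, its parents already have their values in $o$, so this flip is improving too.

The sequence ends at $o$, and Lemma 1 applies. Finally, the algorithm uses only agreeing tables, and its output is acyclic because each variable is added after its parents. □

By Theorem 1, a converse needs an assumption on the data.

**Definition 4** (Transparent Entailment [Dimopoulos *et al.*, 2009])**.** *$N$ **transparently** entails $\mathcal{P}$ if it entails $\mathcal{P}$ and the following holds whenever $o \succ o'$ is in $\mathcal{P}$ and $o[X] \neq o'[X]$. $N$ entails some comparison $p \succ p'$ in which $p$ and $p'$ differ only on $X$, $p[X] = o[X]$, and $p$ coincides on $\mathrm{Pa}_N(X)$ with $o$ or with $o'$.*

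By Lemma 1(b), the additional requirement says exactly that every table of $N$ agrees with $\mathcal{P}$. It holds automatically for entailed comparisons whose outcomes differ on one variable.

**Theorem 3** (Completeness)**.** *If some $N \in \mathcal{N}_k$ transparently entails $\mathcal{P}$, then $learn(\mathcal{V}, \mathcal{P})$ returns a member of $\mathcal{N}_k$, in time polynomial in $n$, $n^k$, and $|\mathcal{P}|$.*

*Proof.* We may assume $k \leq n-1$. Suppose that stage $j = k$ is reached. As long as variables are missing from $h$, consider the first missing one in a topological order of $N$. It has at most $k$ parents in $N$, all of them are in $h$, and its table in $N$ agrees with $\mathcal{P}$. So the while loop continues until $h$ is complete. The algorithm therefore returns by stage $k$, and $h \in \mathcal{N}_k$.

The loop condition is tested at most $2n$ times. Each test examines at most $n$ variables and at most $n^k$ parent sets per variable. For each of these it solves a 2-SAT instance with at most $2^k$ unknowns and $|\mathcal{P}|$ clauses. □

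Theorems 2 and 3 together give:

**Corollary 2.** *For each fixed $k$, the class $\mathcal{N}_k$ is consistent-learnable by $\mathcal{N}_k$ from transparently entailed comparisons, and in particular from comparisons whose outcomes differ on one variable.*

## 5 Guarantees on Unseen Comparisons

In the PAC model [Valiant, 1984], comparisons are drawn independently from an unknown distribution $\mathcal{D}$. The *error* of a CP-net is the probability that it fails to entail a new comparison drawn from $\mathcal{D}$. The counting argument known as Occam's razor [Blumer *et al.*, 1987] now yields Corollary 3 of Dimopoulos *et al.* [2009].

**Theorem 4** (PAC-Learning)**.** *Let $\mathcal{D}$ be a distribution on comparisons transparently entailed by some $N \in \mathcal{N}_k$, where $k \le n-1$, and let $\varepsilon, \delta \in (0,1]$. On a sample of size*

$$M = \left\lceil \frac{n\,(k \ln n + 2^k) + \ln(1/\delta)}{\varepsilon} \right\rceil ,$$

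*algorithm $learn$ runs in time polynomial in $n$, $n^k$, $1/\varepsilon$, and $\ln(1/\delta)$. It returns a member of $\mathcal{N}_k$ that, with probability at least $1-\delta$, has error at most $\varepsilon$.*

*Proof.* By Theorems 2 and 3, the algorithm returns within the stated time a member of $\mathcal{N}_k$ that entails the sample. Each variable has at most $n^k$ possible parent sets, and at most $2^{2^k}$ tables for each, so $\ln |\mathcal{N}_k| \leq n(k \ln n + 2^k)$. A fixed CP-net of error above $\varepsilon$ entails the whole sample with probability at most $(1-\varepsilon)^M \leq e^{-\varepsilon M}$. The probability that some such member of $\mathcal{N}_k$ does so is at most $|\mathcal{N}_k|\, e^{-\varepsilon M} \leq \delta$. □

## 6 Conclusions

The NP-hardness theorem and the PAC-learning theorem of Dimopoulos *et al.* [2009] each rest on one observation about flipping sequences. For hardness, the first addition after leaving $c+s$ reveals a true literal of $c$. For learning, a backward sweep followed by a forward sweep turns local agreement into entailment. We have not revisited their separate reduction from learning juntas, which concerns the dependence of the running time on $k$.

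Our reduction uses two parents per variable to build a fitting CP-net, and uses acyclicity to extract an assignment. It would be interesting to know whether an equally short argument works when the target has in-degree one, or when the learner may return satisfiable CP-nets with cycles.
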